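# Good–Turing Without Replacement: Optimal Attenuation for Every Population Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Orlitsky, Santhanam and Zhang constructed an estimator that assigns to every length-$n$ pattern a probability within a factor $e^{O(\sqrt n)}$ of the highest probability assigned to it by any i.i.d. distribution. The exponent was later reduced to $n^{1/3}$ times a power of $\log n$. We strengthen the benchmark to sampling without replacement from any population of $N\ge n$ individuals. This benchmark can be exponentially larger, and $N=\infty$ is the i.i.d. case. We determine the optimal exponent to first order, uniformly in $N$. It is $\sqrt n\,F(\sqrt n(1-n/N))$, where $F$ is continuous, $F(0)=\pi\sqrt{2/3}$, and $F(t)\sim\kappa t^{-1/3}$ for a constant $\kappa$. One sequential estimator, told neither $n$ nor $N$, attains this exponent. A second, randomized, estimator attains it up to a constant factor in polynomial time.

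## 1. Introduction

Suppose that you must announce the animals as they leave the Ark in random order. So far you have seen two ravens, two camels, and one ox. What comes next?

A forecaster who treats the animals as independent draws will expect more ravens and camels. Yet of these three species, only the ox can appear again. The population is finite, and every draw changes it. A forecaster who knew how many species there are of each size could exploit this. We ask how nearly one can match that forecaster while knowing nothing about the population, not even its size.

For independent draws, the study of such questions goes back to Good and Turing [8]. Orlitsky, Santhanam and Zhang [13] proposed judging an estimator by its *sequence attenuation*. This is the largest factor by which the probability it gives to a length-$n$ pattern falls below the probability given by an i.i.d. distribution. They constructed a linear-time estimator with sequence attenuation $e^{O(n^{2/3})}$ and a slower one with $e^{O(\sqrt n)}$. They also proved a lower bound of $\exp((3/2-o(1))n^{1/3})$.

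The average-case problem was studied by Shamir [16] and by Acharya, Das and Orlitsky [1]. The best published worst-case bound that we know is due to Acharya, Das, Jafarpour, Orlitsky and Suresh [2], who showed that the exponent is $n^{1/3}$ up to logarithmic factors. A linear-time estimator with expected redundancy $\tilde O(\sqrt n)$ appears in [3], and Bayesian estimators are analyzed in [15].

All these papers compete with i.i.d. distributions. Finite populations have been studied for other purposes, such as estimating the number of species [4] or the distribution of their sizes [11]. For attenuation, the only earlier upper bound that we know to apply to them is the count of integer partitions used in [13], whose exponent has order $\sqrt n$.

Let $S(n,N)$ be the least sequence attenuation achievable against populations of size $N$. Our main result is that, uniformly over $n\le N\le\infty$,

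$$\log S(n,N)=(1+o(1))\sqrt n\,F(t),\qquad t\overset{\text{def}}{=}\sqrt n\Big(1-\frac nN\Big),$$

where $F$ is given by the variational formula (10). In particular,

$$\log S(n,N)\sim\begin{cases}\pi\sqrt{2n/3},& (N-n)/\sqrt n\to0,\\[2pt] \kappa\left(\dfrac{n}{1-n/N}\right)^{1/3},& (N-n)/\sqrt n\to\infty.\end{cases}$$

At $N=n$ this is the logarithmic form of the Hardy–Ramanujan formula [10]. At $N=\infty$ it sharpens the bounds of [13] and [2]. Our subject is the whole range between them.

In Section 3 we show that the new benchmark is much stronger than the old one. When $N=2n$, the minimax i.i.d. estimator and every mixture of i.i.d. distributions fall short of it by an exponential factor.

In Section 4 we construct two estimators. The first runs in randomized polynomial time and has an exponent of the optimal order for all $N$ at once. The second has the optimal leading constant as well. In Section 5 we prove the matching lower bound, which holds even for estimators that know $n$ and $N$. In Section 6 we evaluate the result for several population sizes.

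Several of our tools have precedents. Making the multiplicities independent and grouping them into intervals of growing length follows [1, 2]. Our use of local polynomials is akin to local moment matching [9]. The random population of Section 4.1 extends Fristedt's model of a random partition [7], and Kalai and Vempala [12] used convex-body methods to compute a Bayesian mixture. Superadditivity and exponential tilting are standard in statistical mechanics.

## 2. Definitions and preliminary results

Logarithms are natural, and $C,c$ denote positive absolute constants that may change from line to line. We write $\ell(s)=-\log(1-e^{-s})$.

**Patterns and estimators.** The *pattern* of a sequence replaces each symbol by its rank in order of first appearance. Let $\Psi^n$ be the set of length-$n$ patterns. An *estimator* $q$ specifies conditional probabilities $q(\psi_j\mid\psi_1^{j-1})$, and their product is $q(\psi_1^n)$.

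The *profile* of a pattern is the multiset $x$ of its multiplicities. We write $|x|$ for the number of elements of $x$, $\Sigma x$ for their sum, and $\nu(x)$ for the number of patterns with profile $x$.

**Populations.** A *population* is a list $\mathbf M=(M_1,M_2,\ldots)$ of species sizes with finite total $N$. Let $p_{\mathbf M}(\overline\psi)$ be the probability that the first $n$ draws without replacement have pattern $\overline\psi$. Let $\hat p_N(\overline\psi)$ be its maximum over populations of size $N$. Let $\hat p_\infty(\overline\psi)$ be the corresponding supremum over i.i.d. distributions, which is the benchmark of [13].

Every exchangeable sequence of length $N$ is a mixture of randomly ordered populations [5]. Hence $\hat p_N$ is also the maximum over all such sequences, and

$$\hat p_\infty\le\hat p_{N+1}\le\hat p_N,\qquad\text{while}\qquad\hat p_N\le2\hat p_\infty\ \text{ for }N\ge n^2.\tag{1}$$

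The last inequality holds because $n$ draws with replacement then repeat no individual with probability at least $1/2$.

**Attenuation.** The *worst-case sequence attenuation* of $q$ against populations of size $N$ is

$$R^n_N(q)\overset{\text{def}}{=}\max_{\overline\psi\in\Psi^n}\frac{\hat p_N(\overline\psi)}{q(\overline\psi)}.$$

Thus $R^n_\infty$ is the quantity $R^n$ of [13]. By Shtarkov's argument [17],

$$\min_qR^n_N(q)=S(n,N)\overset{\text{def}}{=}\sum_{\overline\psi\in\Psi^n}\hat p_N(\overline\psi),\tag{2}$$

and the minimum is attained by $\hat p_N/S(n,N)$.

**Independent sampling.** Suppose each individual is observed independently with probability $\rho=1-\epsilon$. A species of size $M$ then has multiplicity law $f_M=\mathrm{Bin}(M,\rho)$. Write $z^x=\prod_{r\in x}z_r$ and $\langle f,z\rangle=\sum_{r\ge1}f(r)z_r$. The profile $x$ has probability

$$W_{\mathbf M}(x)=[z^x]\prod_i\big(f_{M_i}(0)+\langle f_{M_i},z\rangle\big).$$

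Conditioning on the sample size shows that, for $\overline\psi\in\Psi^n$ with profile $x$,

$$\nu(x)\,p_{\mathbf M}(\overline\psi)=W_{\mathbf M}(x)/f_N(n).\tag{3}$$

If $\rho=n/N$, then $n$ is a mode of $f_N$, so $f_N(n)\ge1/(N+1)$. If $\epsilon=u/\sqrt n$ and $N-n=\tau\sqrt n$, with $u,1/u,\tau$ bounded, Stirling's formula gives

$$-\log f_N(n)=\sqrt n\,D(\tau,u)+O(\log n),\qquad D(\tau,u)\overset{\text{def}}{=}\tau\log\frac\tau u-\tau+u.\tag{4}$$

**Standard laws.** For $\theta\in\mathbb Z$, let $g_{\theta,\mu}$ be the law of $\theta$ minus a Poisson variable of mean $\mu$. We call these laws and the binomial laws *standard*. A standard law $f$ with mean $\bar r$ and variance $v>0$ is unimodal, has a mode within 1 of $\bar r$, and satisfies

$$\sup_r\Big|\sqrt v\,f(r)-\phi\Big(\frac{r-\bar r}{\sqrt v}\Big)\Big|\le\frac C{\sqrt v},\tag{5}$$

where $\phi$ is the normal density. These facts hold for all sums of independent Bernoulli variables (see [14]), and the Poisson case is a limit. With Chebyshev's inequality they give $\max f\asymp(1+v)^{-1/2}$.

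Writing $\Delta$ for the forward difference, we also have

$$\sum_r|\Delta^3f(r)|\le Cv^{-3/2}.\tag{6}$$

This is trivial for $v\le1$. Otherwise $f$ is a convolution of three standard laws $g$ of variance at least $v/5$, and each satisfies $\sum|\Delta g|=2\max g$.

**Dictionaries.** A *dictionary* $\mathcal K$ is a set of nonnegative functions on the positive integers, each of sum at most one. Define

$$m_{\mathcal K}(x)=\sup_{g_1,\ldots,g_{|x|}\in\mathcal K}[z^x]\prod_i\langle g_i,z\rangle,\qquad Z_{\mathcal K}(\beta)=\sum_xm_{\mathcal K}(x)e^{-\beta\Sigma x},$$

with $m_{\mathcal K}(\emptyset)=1$. Grouping the factors by the dictionary they come from gives

$$Z_{\cup_j\mathcal K_j}(\beta)\le\prod_jZ_{\mathcal K_j}(\beta).\tag{7}$$

The same holds with weights $e^{-s|x|}$. A dictionary with one member, supported on $[r,\infty)$, has $\log Z(\beta)\le\ell(\beta r)$.

The *cost* of a function $f\ge0$, written $\mathrm{cost}_{\mathcal K}(f)$, is the infimum of $\sum_jc_j$ over all bounds $f\le\sum_jc_jg_j$ on the positive integers, with $c_j\ge0$ and $g_j\in\mathcal K$. It is monotone and subadditive.

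**Two preliminary results.** The first lemma lets us exchange one dictionary for another.

**Lemma 1** For constants $c_i\ge0$ and functions $f_i\ge0$ of finite cost,

$$[z^x]\prod_i\big(c_i+\langle f_i,z\rangle\big)\le m_{\mathcal K}(x)\prod_i\big(c_i+\mathrm{cost}_{\mathcal K}(f_i)\big).$$

**Proof** Replace each $f_i$ by a dominating combination and expand. In any product of dictionary members, the coefficient of $z^x$ is at most $m_{\mathcal K}(x)$. □

The second lemma supplies small dictionaries. Let $I$ be an interval of $h$ positive integers starting at $r_I$. If $h=1$, let $\mathcal Q_I$ consist of the point mass on $I$. Otherwise put $\tau=(r-r_I)/h$, and let $\mathcal Q_I$ consist of the three probability vectors on $I$ proportional to $(1-\tau)^2$, $\tau(1-\tau)$ and $\tau^2$. Let $I^+=[r_I-h,\,r_I+2h]$.

**Lemma 2** If $f\ge0$ is unimodal on $\mathbb Z$, then

$$0\le\mathrm{cost}_{\mathcal Q_I}(f1_I)-f(I)\le13h^3\sum_{r\in I^+}|\Delta^3f(r)|.$$

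For $h=1$ the difference is zero.

**Proof** Only the upper bound for $h\ge2$ needs proof. Put $\delta=5h^2\sum_{I^+}|\Delta^3f|$. The quadratic interpolating $f$ at the first three points of $I^+$ has error $\sum_{j=r_I-h}^{r-3}\binom{r-1-j}2\Delta^3f(j)$ at $r$. On $I^+$ this is at most $\delta$ in absolute value. Adding $\delta$ gives a quadratic

$$p=b_0(1-\tau)^2+2b_1\tau(1-\tau)+b_2\tau^2$$

with $f\le p\le f+2\delta$ on $I^+$. In particular $b_0,b_2\ge0$.

The values of $p$ at $\tau=-1$ and $\tau=2$ are $4b_0-4b_1+b_2$ and $b_0-4b_1+4b_2$. By unimodality,

$$b_0\ge f(r_I)\ge\min\{f(r_I-h),f(r_I+2h)\}\ge b_0-4b_1-2\delta.$$

So $b_1\ge-\delta/2$, and $p+\delta/2$ is a nonnegative combination of the members of $\mathcal Q_I$. It dominates $f$, and its sum over $I$ is at most $f(I)+5h\delta/2$. □

## 3. Estimators with non-diminishing attenuation

Every mixture of i.i.d. distributions satisfies $q\le\hat p_\infty$. So does the minimax i.i.d. estimator $\hat p_\infty/S(n,\infty)$. We show that all such estimators have failed by the time the Ark is half empty.

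**Theorem 1** For all large $n$ divisible by 4, if $q\le\hat p_\infty$ on $\Psi^n$, then

$$R^n_{2n}(q)\ge e^{0.03n}.$$

**Proof** Let $x$ consist of $n/2$ ones and $n/4$ twos. A population of $n$ pairs gives this profile probability

$$\binom n{n/4,\ n/2,\ n/4}2^{n/2}\Big/\binom{2n}n=\Theta(n^{-1/2}).$$

For a discrete distribution $(p_i)$, put $\lambda_i=np_i$. The multinomial formula gives

$$\Pr(x)\,(5/4)^{n/4}\le\frac{n!}{n^n}\prod_i\Big(1+\lambda_i+\tfrac58\lambda_i^2\Big).$$

For $\lambda\ge0$,

$$1+\lambda+\tfrac58\lambda^2\le e^\lambda+\tfrac18\lambda^2-\tfrac16\lambda^3\le e^\lambda+\tfrac3{128}\lambda\le e^{(1+3/128)\lambda}.$$

Hence $\Pr(x)\le e\sqrt n\,e^{3n/128}(4/5)^{n/4}\le e\sqrt n\,e^{-0.032n}$. Pattern probabilities under other distributions are limits of those under discrete ones. Dividing both profile probabilities by $\nu(x)$ proves the theorem. □

## 4. Diminishing-attenuation estimators

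The analysis uses a positive integer $w$ and the two scales

$$J=\sqrt{n/w},\qquad r_*=wJ=n/J.$$

Informally, most of the attenuation comes from about $J$ species whose multiplicities have order $r_*$ and fluctuate by at most about $w$.

### 4.1. A polynomial complexity estimator

We first cover all the binomial laws by one small dictionary.

**Lemma 3** Let $0<\eta\le1/4$. Suppose that either $w=1$, or $\epsilon\sqrt n>1$ and $w=\lceil(\epsilon\sqrt n)^{2/3}\rceil$. The positive integers can be divided into intervals $I\subset[r_I,2r_I]$, called *cells*, with the following properties.

(a) For every $y>0$, at most $C\eta^{-1}J(y^{1/6}+y)$ cells start at or below $yr_*$.

(b) For every $M$,
$$\sum_I\big(\mathrm{cost}_{\mathcal Q_I}(f_M1_I)-f_M(I)\big)\le C\eta^3\rho M/r_*.$$
This remains true if the cells are cut at two further points.

**Proof** If $w=1$, use singletons. Otherwise put $h(r)=\eta w(r/r_*)^{5/6}$, and give the cell starting at $r$ length $\max(1,\lfloor h(r)\rfloor)$. Since $w\le2n^{1/3}$, we have $h(r)\le r/2$. The integral of $1/h$ between consecutive starting points is at least $1/4$, and $\int_0^{2yr_*}dr/h(r)=6\eta^{-1}J(2y)^{1/6}$. This proves (a).

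For a cell of length at least two, $I^+\subset[r_I/2,2r_I]$, so its length is comparable to $h(r)$ for every $r\in I^+$. Each $r$ therefore lies in a bounded number of these sets $I^+$. By Lemma 2, the sum in (b) is at most

$$C\eta^3w^3r_*^{-5/2}\sum_{r\ge1}r^{5/2}|\Delta^3f_M(r)|.$$

Cutting a cell shrinks both its length and $I^+$, so two cuts at most triple this bound.

Let $X\sim f_M$ and $\bar r=\rho M$. By (6), the terms with $r\le2\bar r$ sum to at most $C\epsilon^{-3/2}\bar r$. The other terms sum to at most

$$8\,\mathbb E[X^{5/2};X>2\bar r]\le\frac{128\,\mathbb E(X-\bar r)^4}{\max(1,\bar r)^{3/2}}\le\frac{128(\bar r+3\bar r^2)}{\max(1,\bar r)^{3/2}}\le C\bar r.$$

Finally, $w^2/(\epsilon r_*)=w^{3/2}/(\epsilon\sqrt n)\le2^{3/2}$, and (b) follows. □

We will use (a) through the following identity. If $T(y)$ cells of some collection start at or below $yr_*$, then the sum over that collection satisfies

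$$\sum_I\ell(br_I/r_*)=\int_0^\infty T(y)\frac{b\,dy}{e^{by}-1}.\tag{8}$$

We now define a random population for each pair $(n,N)$ with $n\le N\le n^2$. Take $\rho=n/N$, $w=\max(1,\lceil t^{2/3}\rceil)$, $\eta=1/4$ and $e^\beta=1+1/\lceil r_*\rceil$. Let $\mathcal K$ be the union of the $\mathcal Q_I$ with $r_I\le n$. For independent mean-one exponential variables $\lambda_g$, put

$$\tilde g(y)=\sum_rg(r)e^{-\beta r}y^r,\qquad\Lambda(y)=\sum_{g\in\mathcal K}\frac{\lambda_g\,\tilde g(y)}{1-\tilde g(1)}.$$

Given $\lambda$, the numbers of species of the various sizes $r$ are independent Poisson variables with means $[y^r]\Lambda(y)$. Let $Q(\psi_1^j)$ be the probability that this population has at least $j$ members and that its first $j$ draws have pattern $\psi_1^j$.

At the steps $j$ with $n^{1/4}<j\le n$, *expert* $(n,N)$ predicts $\psi_j$ in proportion to a numerical approximation of $Q(\psi_1^j)$, described in the proof below. At all other steps it predicts uniformly over the possible symbols. The estimator $q_{\rm poly}$ is the mixture of the experts with weights

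$$\omega_{n,N}=\frac1{n(n+1)(n^2-n+1)}\ge\frac1{2n^4},$$

which sum to one.

**Theorem 2** For every $\delta\in(0,1)$, the estimator $q_{\rm poly}$ can be implemented so that step $j$ takes time polynomial in $j$ and $\log(1/\delta)$, and so that, with probability at least $1-\delta$ over its coins,

$$\log R^n_N(q_{\rm poly})\le C\min\Big\{\sqrt n,\ \Big(\frac n{1-n/N}\Big)^{1/3}\Big\}$$

simultaneously for all $n\ge1$ and all $n\le N\le\infty$.

**Proof** By (1) we may assume $N\le n^2$. The minimum in the theorem is comparable to $J$, and $J\ge cn^{1/3}$.

*Domination.* Let $\overline\psi\in\Psi^n$ have profile $x$. Multiplicities above $n$ play no role, so (3) and Lemmas 1 and 3 give

$$\nu(x)\hat p_N(\overline\psi)\le(N+1)e^{CJ}m_{\mathcal K}(x).$$

Averaging the Poisson generating function over $\lambda$ shows that the species sizes of the random population form the multiset $x$ with probability

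$$e^{-\beta n}[z^x]\prod_g\frac{1-\tilde g(1)}{1-\langle g,z\rangle}\ \ge\ m_{\mathcal K}(x)\exp\Big(-\beta n-3\sum_I\ell(\beta r_I)\Big).$$

Since $1/3\le\beta r_*\le1$, Lemma 3(a) and (8) show that the exponent is at least $-CJ$. Hence

$$Q(\overline\psi)\ge e^{-CJ}\hat p_N(\overline\psi).\tag{9}$$

Suppose that every approximation of $Q$ is within a factor $e^{\pm1/n}$. We have $\sum_{\psi_j}Q(\psi_1^j)\le Q(\psi_1^{j-1})$. By telescoping, the expert gives $\overline\psi$ probability at least $e^{-2}Q(\overline\psi)/\lfloor n^{1/4}\rfloor!$. Together with (9) and the bound on the weights, this proves the attenuation bound.

*Computation.* Let $\psi_1^j$, $j\le n$, have multiplicities $r_1,\ldots,r_k$. Give the individuals independent uniform arrival times in $[0,1]$. Given $\lambda$, the species seen by time $1-y$ form a Poisson process of total mass $\Lambda(1)-\Lambda(y)$. Those seen exactly at $r$ specified times have intensity $\Lambda^{(r)}(y)$. Placing the $j$th arrival at $1-y$ and integrating over the earlier ones gives

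$$Q(\psi_1^j)=\int_0^1\frac{(1-y)^{j-1}}{(j-1)!}V(y)\,dy,\qquad V(y)=\mathbb E\Big[e^{\Lambda(y)-\Lambda(1)}\prod_i\Lambda^{(r_i)}(y)\Big].$$

Rescaling the exponential variables, we get

$$V(y)=\prod_g\frac{1-\tilde g(1)}{1-\tilde g(y)}\cdot\mathbb E\prod_{i=1}^k(\lambda\cdot v_i),\qquad v_{i,g}=\frac{\tilde g^{(r_i)}(y)}{1-\tilde g(y)}.$$

By Dirichlet's integral, the last expectation is $(k+|\mathcal K|)!$ times the volume of the polytope

$$\Big\{(\lambda,\xi):\ \lambda\ge0,\ \ \sum_g\lambda_g\le1,\ \ 0\le\xi_i\le\lambda\cdot v_i\ \ (i\le k)\Big\}.$$

The volume of a bounded, full-dimensional rational polytope can be approximated in randomized time polynomial in its description length, the inverse relative error, and the logarithm of the inverse failure probability [6].

For the integral, use the points $y_l=1-\sigma^l$, $l\ge0$, with $\sigma=1-1/(20n^2)$. The function $V$ is nondecreasing, and the weights of successive intervals have ratio $\sigma^j$. So the lower Riemann sum is at least $\sigma^j\ge1-1/(20n)$ times the upper one. The formula for $V$ gives $V(1)/V(0)\le\exp(n^{O(1)})$, so polynomially many points suffice.

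We can therefore compute a positive approximation of $Q$ within a factor $e^{\pm1/n}$, with failure probability $\delta/(4^nn^3n!)$, in polynomial time. Each expert uses one random string for all its patterns. A union bound over patterns and experts bounds the total failure probability by $\delta$. Through step $j$, all experts with $n\ge j^4$ predict uniformly, and their total weight is $j^{-4}$. Thus only polynomially many experts need to be evaluated. □

### 4.2. An optimal attenuation estimator

For $n\le N\le n^2$, extend the distribution $\hat p_N/S(n,N)$ beyond length $n$ by predicting uniformly. Let $q_{\rm opt}$ be the mixture of these estimators with weights $\omega_{n,N}$. By (1) and (2), for all $n\le N\le\infty$,

$$R^n_N(q_{\rm opt})\le4n^4S(n,N).$$

To evaluate $S(n,N)$ we introduce a translation-invariant model, in which each species loses a Poisson number of members. Let $\mathcal P_\mu$ be the dictionary of the laws $g_{\theta,\mu}$, $\theta\in\mathbb Z$, restricted to the positive integers. For $s>0$, define

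$$Y_L(\mu,s)=\sum_{x\subset[1,L]}m_{\mathcal P_\mu}(x)e^{-s|x|},\qquad P(\mu,s)=\lim_{L\to\infty}\frac{\log Y_L(\mu,s)}L,$$

where the sum is over multisets. Concatenating lists of laws shows that $Y_{L+L'}\ge Y_LY_{L'}$. Hence the limit exists and equals the supremum over $L$. Put

$$H(u,b)=\int_0^\infty P(uy,by)\,dy,\qquad F(t)=\inf_{u,b>0}\big\{b+H(u,b)+D(t,u)\big\}.\tag{10}$$

Note that $H(\lambda u,\lambda b)=H(u,b)/\lambda$.

**Theorem 3** As $n\to\infty$, uniformly over $n\le N\le\infty$,

$$\log R^n_N(q_{\rm opt})\le(1+o(1))\sqrt n\,F(t).$$

The proof needs a way to compare laws, some properties of $F$, and a decomposition into blocks.

**Comparing laws.** Call the intervals $(jw,(j+1)w]$ *strips*. Let $\|f\|_w$ be the sum over strips of $w$ times the maximum of $|f|$ on the strip. We use three observations.

(i) Let $f$ be a unimodal probability vector with variance $v$ and a mode within $w$ of its mean. Away from the mode, the maximum on a strip is at most the average on the next strip towards the mode. Hence $\|f\|_w\le1+3w\max f$. If $E$ is a union of strips at distance at least $d\ge2w$ from the mean, Chebyshev's inequality gives $\|f1_E\|_w\le4v/d^2$.

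(ii) Suppose that $w=1$ or $w\to\infty$. A standard law of variance $\asymp w^2$ is $\Omega(1/w)$ throughout the strip containing its mode. For $w\to\infty$ this follows from (5). If a dictionary has such a law for each strip meeting the support of $f\ge0$, then $\mathrm{cost}(f)=O(\|f\|_w)$.

(iii) Suppose that $w\to\infty$. Let two standard laws $f,g$ have variances $\asymp w^2$ with ratio tending to one, and means differing by $o(w)$. Then $\|f-g\|_w\to0$, since (5) handles any fixed number of strips around the mean and (i) handles the rest. If $g$ belongs to a dictionary as in (ii), then $f\le g+|f-g|$ has cost at most $1+o(1)$.

**Lemma 4** The function $P$ is nonincreasing in both arguments, and the following hold.

(a) $\ell(s+\mu)\le P(\mu,s)\le\ell(s)$, and $H(u,b)\ge c/\sqrt{b(b+u)}$.

(b) $P(\mu,s)\le C\mu^{-1/2}\delta^{-1/3}\ell(s-\delta)$ for $0<\delta<s$.

(c) There is a constant $A\in[1/\sqrt2,\infty)$ such that $\sqrt{ub}\,H(u,b)\to A$ as $u/b\to\infty$.

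(d) $F$ is positive and continuous on $[0,\infty)$, and $F(t)<F(0)=\pi\sqrt{2/3}$ for $t>0$. As $t\to\infty$, $F(t)\sim\kappa t^{-1/3}$, where $\kappa=3(A/2)^{2/3}\ge3/2$.

**Proof** Monotonicity in $s$ is clear. Each $g_{\theta,\mu+\mu'}$ is a mixture of laws $g_{\theta',\mu}$, so Lemma 1 gives monotonicity in $\mu$.

(a) Taking the $\theta$'s equal to the elements of $x$ shows that $e^{-\mu|x|}\le m_{\mathcal P_\mu}(x)\le1$. This gives the bounds on $P$. Also

$$P(\mu,s)\ge\log Y_1(\mu,s)\ge\log\big(1+e^{-s}\max g_{0,\mu}\big).\tag{11}$$

Integrating over $y\le1/b$ gives the bound on $H$.

(b) Use intervals of equal length $h=\max(1,\lfloor c\delta^{1/3}\sqrt\mu\rfloor)$. For small $c$, Lemma 2 and (6) show that every $g_{\theta,\mu}$ costs at most $e^\delta$ in $\bigcup_I\mathcal Q_I$. By Lemma 1 and (7), $\log Y_L(\mu,s)\le3\lceil L/h\rceil\ell(s-\delta)$.

(c) Fix $\delta>0$. Let $\mu_0$ be large, let $\mu\ge\mu_0^2$, and put $h=\lfloor\sqrt{\mu/\mu_0}\rfloor$. Stretch each $g_{\theta,\mu_0}$ into the law $r\mapsto g_{\theta,\mu_0}(\lceil r/h\rceil)/h$. The stretched laws are unimodal, and their means are spaced $h$ apart. As $\mu_0\to\infty$, their variances are asymptotic to $\mu$, and the left side of (5) tends to zero for them, uniformly in $\mu$. So (i)–(iii) apply with $w=h\lceil\sqrt{\mu_0}\rceil$. For large $\mu_0$, every $g_{\theta,\mu}$ therefore costs at most $e^\delta$ in the stretched dictionary.

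Under stretched laws, the conditional law of $x$ given its image under $r\mapsto\lceil r/h\rceil$ does not depend on the $\theta$'s. Lemma 1 thus yields $Y_{hL}(\mu,s+\delta)\le Y_L(\mu_0,s)$. Letting $L$, then $\mu$, then $\mu_0$ tend to infinity,

$$\limsup_{\mu\to\infty}\sqrt\mu\,P(\mu,s+\delta)\le\liminf_{\mu\to\infty}\sqrt\mu\,P(\mu,s).$$

By monotonicity in $s$, $\sqrt\mu\,P(\mu,s)$ converges for all but countably many $s$. By (11), the limit is at least $e^{-s}/\sqrt{2\pi}$. Now

$$\sqrt{ub}\,H(u,b)=\int_0^\infty\sqrt{us/b}\;P(us/b,s)\,\frac{ds}{\sqrt s}.$$

By (b), the integrand is at most $Cs^{-5/6}\ell(s/2)$. Dominated convergence proves (c).

(d) Since $\int_0^\infty\ell=\pi^2/6$, part (a) gives $\pi^2/(6(b+u))\le H(u,b)\le\pi^2/(6b)$. As $D(0,u)=u$, it follows that $F(0)=\pi\sqrt{2/3}$. For $t>0$, part (b) with $\delta=1$ gives $P(ty,by)<\ell(by)$ for large $y$. Taking $u=t$ and $b=\pi/\sqrt6$ shows that $F(t)<F(0)$.

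Thus only pairs with $b\le3$ and $D(t,u)\le3$ matter in (10), and (a) gives $F(t)>0$. The function $F(t)-t\log t$ is finite and is an infimum of affine functions. It is therefore concave and upper semicontinuous on $[0,\infty)$, hence continuous.

As $t\to\infty$, the relevant pairs satisfy $u/t\to1$ and $u/b\to\infty$ uniformly. By (c), $F(t)\sim\min_b(b+A/\sqrt{tb})=\kappa t^{-1/3}$. □

**Blocks.** By (1) and Lemma 4(d), it suffices in Theorems 3 and 4 to consider $N\le n^2$. Passing to subsequences, we may assume that $t\to t_0\in[0,\infty]$. From now on,

$$w=1\ \text{ if }t_0<\infty,\qquad w=\lceil t^{2/3}\rceil\ \text{ if }t_0=\infty.$$

In both cases $\sqrt n\,F(t)\asymp J$ and $\log n=o(J)$. In the first case $(N-n)/\sqrt n\to t_0$.

Fix $K>1$. Call $(\epsilon,\beta)$ *admissible* if $\epsilon<1$ and both $\epsilon r_*/w^2$ and $\beta r_*$ lie in $[1/K,K]$. Fix also a small $a>0$ and a large integer $L$.

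There are $L$ *grids* that divide the integers into runs of $L$ strips. A law is *bad* for a grid if its mean lies within $\sqrt L\,w$ of a dividing point. By averaging, every finite list of laws has a grid for which at most a fraction $3/\sqrt L$ of them are bad.

The *blocks* of a grid are its runs that lie inside $[ar_*,r_*/a]$. For a block $B$, let $r_B=\min B$. Let $\mathcal P_B$ consist of the restrictions to $B$ of the laws $g_{\theta,\epsilon r_B}$, and let $\mathcal B_B$ consist of the restrictions of the laws $f_M$.

In the next lemma and the proof of Theorem 3, the constants in $O(\cdot)$ depend only on $K$ and $a$.

**Lemma 5** For large fixed $L$, the following hold as $n\to\infty$, uniformly over admissible pairs and blocks.

(a) A function $f\ge0$ supported on $B$ costs $O(\|f\|_w)$ in both $\mathcal P_B$ and $\mathcal B_B$.

(b) Each member of either dictionary costs at most $1+o(1)$ in the other.

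(c) For all $s>0$, $\ \log Y_{Lw}(\epsilon r_B,s)\ge Lw\,P\big(\epsilon r_B,\,s+O(L^{-1/2})\big)$.

**Proof** (a) In both families, every point of $B$ is a mode of a law of variance $\asymp w^2$. Apply (ii).

(b) A law whose mean is at distance $d\ge Lw$ from $B$ has variance $O(w^2+d)$. By (i) and (a), its restriction costs $O(1/L)\le1$. Now consider laws with means within $Lw$ of $B$. If $w\to\infty$, pair each with a law of the other family whose mean differs by at most one, and apply (iii). If $w=1$, pair $f_M$ with $g_{M,\epsilon r_B}$. Here $\epsilon\to0$ and $\epsilon M-\epsilon r_B\to0$, so the $\ell^1$ distance tends to zero by Poisson approximation. Apply (a) to the difference.

(c) Put $\mu=\epsilon r_B$. For each grid, form the dictionary of all restrictions of members of $\mathcal P_\mu$ to single runs. By (i) and (ii), a member of $\mathcal P_\mu$ costs $O(1)$ if it is bad and at most $1+O(1/L)$ otherwise. Apply Lemma 1 to each list of laws with its best grid, and then sum over the grids. This gives

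$$Y_{L'}\big(\mu,s+O(L^{-1/2})\big)\le L\cdot Y_{Lw}(\mu,s)^{2+L'/(Lw)}.$$

Let $L'\to\infty$. □

**Proof of Theorem 3** If $t_0<\infty$, take $\epsilon=u/\sqrt n$ and $\beta=b/\sqrt n$ for arbitrary fixed $u,b>0$. If $t_0=\infty$, take $\epsilon=1-n/N$, and let $\beta$ minimize $\beta n+A/\sqrt{\epsilon\beta}$. In either case the pair is admissible for some $K$, and $\rho N\sim n$. We claim that

$$\log\sum_{\Sigma x=n}\max_{\mathbf M}W_{\mathbf M}(x)\le\beta n+H(\epsilon,\beta)+o(J),\tag{12}$$

where the maximum is over populations of size $N$.

Fix $\eta$ and take the cells of Lemma 3. For each grid, let $E$ be the union of its blocks, and cut the cells at the two ends of $E$. Let $\mathcal K$ be the union of the $\mathcal P_B$ and of the $\mathcal Q_I$ for cells outside $E$.

Given a population, we bound the total *excess* $\sum_i(f_{M_i}(0)+\mathrm{cost}_{\mathcal K}(f_{M_i})-1)$. By Lemma 3(b), the cells outside $E$ contribute at most $C\eta^3J$. For the contribution of $E$, we use (i) and Lemma 5.

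- A species with mean outside $[ar_*/2,\,2r_*/a]$ costs $O(\rho M_i/r_*^2)$ on $E$. These costs sum to $O(1)$.
- There are $O(J)$ other species. Choose a grid for which $O(J/\sqrt L)$ of them are bad. Each bad one costs $O(1)$ on $E$.
- Each remaining species has mass and norm $O(1/L)$ outside the run containing its mean. It therefore costs at most $f_{M_i}(E)+O(1/L)+o(1)$ on $E$.

By Lemma 1, for this grid,

$$W_{\mathbf M}(x)\le m_{\mathcal K}(x)\exp\big(C\eta^3J+O(J/\sqrt L)+o(J)\big).$$

Next, $\sum_{\Sigma x=n}m_{\mathcal K}(x)\le e^{\beta n}Z_{\mathcal K}(\beta)$, and we bound $\log Z_{\mathcal K}(\beta)$ by (7). By monotonicity of $P$, the blocks contribute at most

$$\sum_B\log Y_{Lw}(\epsilon r_B,\beta r_B)\le\sum_BLw\,P(\epsilon r_B,\beta r_B)\le H(\epsilon,\beta).$$

For large $n$, no cell outside $E$ starts between $2ar_*$ and $r_*/(2a)$. By Lemma 3(a), (8) and dominated convergence, these cells contribute at most $\eta J$ once $a$ is small enough. Sum over the $L$ grids. Choosing $\eta$, then $a$, then $L$, and letting $n\to\infty$ proves (12).

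If $t_0<\infty$, then (3), (4) and (12) give

$$\log S(n,N)\le\sqrt n\,\big(b+H(u,b)+D(t_0,u)+o(1)\big),$$

and we take the infimum over $u$ and $b$. If $t_0=\infty$, then $-\log f_N(n)=o(J)$ and $\epsilon/\beta\to\infty$. By Lemma 4, the right side of (12) is asymptotic to $\kappa(n/\epsilon)^{1/3}\sim\sqrt n\,F(t)$. □

## 5. A lower bound on attenuation

We now show that $q_{\rm opt}$ cannot be improved to first order at any population size.

**Theorem 4** As $n\to\infty$, uniformly over $n\le N\le\infty$ and over all estimators $q$,

$$\log R^n_N(q)\ge(1-o(1))\sqrt n\,F(t).$$

**Proof** By (2), we must bound $S(n,N)$ from below. We keep the reductions and the blocks of Section 4.2, and fix one grid. The plan is to choose a profile and a matching population independently in each block, and to tune $\epsilon$ and $\beta$ so that the totals come out right.

*The total weight.* Put $Z_B(\epsilon,\beta)=Z_{\mathcal B_B}(\beta)$ and $G(\epsilon,\beta)=\sum_B\log Z_B(\epsilon,\beta)$. Given $K$ and $0<\gamma\le1/2$, we can choose $a$ and $L$ so that, for large $n$ and all admissible pairs,

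$$H(\epsilon,\beta)-\gamma J\le G(\epsilon,\beta)\le H(\epsilon,\beta/2).\tag{13}$$

To see this, note that $\beta r_B\ge a/K$ and $\beta Lw\to0$. Lemmas 1 and 5 therefore give

$$Lw\,P\big(\epsilon r_B,(1+\xi)\beta r_B\big)\le\log Z_B(\epsilon,\beta)\le Lw\,P(\epsilon r_B,\beta r_B/2),$$

where $\xi=O_{K,a}(L^{-1/2})$. Summing gives the upper bound in (13).

For the lower bound, Lemma 4(b) gives $wP(\epsilon r_*y,\beta r_*y)=O_K\big(y^{-5/6}\ell(y/2K)\big)$. Hence $H(\epsilon,\beta)=O_K(J)$. For small $a$, the range outside the blocks contributes at most $\gamma J/2$ to this integral. By monotonicity and homogeneity,

$$G(\epsilon,\beta)\ge H\big(\epsilon,(1+\xi)\beta\big)-\frac{\gamma J}2\ge\frac{H(\epsilon,\beta)}{1+\xi}-\frac{\gamma J}2.$$

Taking $L$ large proves (13).

From now on, constants in $O(\cdot)$ may depend on $K,a,L$, while those in $O_K(\cdot)$ depend only on $K$ and $t_0$. The same estimates, applied at $\beta/2$, show that $Z_B(\epsilon,\beta/2)=O(1)$.

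*A random profile.* Independently in each block, choose a multiset $x_B\subset B$ with probability

$$m_{\mathcal B_B}(x_B)\,e^{-\beta\Sigma x_B}/Z_B(\epsilon,\beta).$$

Then choose a list of $|x_B|$ species sizes attaining $m_{\mathcal B_B}(x_B)$. For $M>r$, the ratio $f_M(r)/f_{M-1}(r)=\epsilon M/(M-r)$ exceeds one when $\rho M<r$ and is below one when $\rho M>r$. So maximizing lists exist, and all their entries satisfy

$$r_B-1\le\rho M_i\le r_B+Lw.\tag{14}$$

Let $x$ be the union of the $x_B$. We have $\mathbb Ee^{\beta\Sigma x_B/2}\le Z_B(\epsilon,\beta/2)=O(1)$, so $|x_B|$ has a bounded exponential moment. There are $O(J)$ blocks, and therefore $\operatorname{Var}\Sigma x=O(Jr_*^2)=o(n^2)$.

Suppose that the parameters satisfy

$$\mathbb E\,\Sigma x=n_0\overset{\text{def}}{=}(1-\gamma)n.$$

Consider any event of probability at least $1/2$ on which $\Sigma x=n_0+o(n)$. For each $x$ occurring in this event, keep one accompanying collection of lists. Add the multiplicity $r_0=n-\Sigma x$ to $x$, and add a species of size $\lfloor r_0/\rho\rfloor$ to the lists. This gives a profile $x'$ of sum $n$ and a population $\mathbf M'$, whose size we denote by $N'$.

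Since $r_0\sim\gamma n$ exceeds every element of $x$, the profiles $x'$ are distinct. Also $r_0$ is a mode for the added species, so it has probability at least $1/(1+n/\rho)$. In both cases below $1/\rho\le2n$. By (13),

$$\sum_{x'}W_{\mathbf M'}(x')\ge e^{\beta n_0+G-o(J)}\ge\exp\big(\beta n+H(\epsilon,\beta)-(K+1)\gamma J-o(J)\big).\tag{15}$$

If $N'\ge N$, then by (1) and (3) the profile $x'$ contributes at least $W_{\mathbf M'}(x')/f_{N'}(n)$ to $S(n,N)$. It remains to choose the parameters, with $K$ independent of $\gamma$.

*The case $t_0=\infty$.* Take $\rho=n/(N+\gamma(N-n))$. Then $\epsilon$ lies between $1-n/N$ and $(1+\gamma)(1-n/N)$. Minimize $\beta n_0+G$ over $b=\beta r_*\in[1/K,K]$.

By Lemma 4(c), $H(\epsilon,\beta)\asymp J/\sqrt b$ with absolute constants for large $n$. By (13), the objective is at most $CJ$ at $b=1$ and at least $(c\sqrt K-1)J$ at both endpoints. For a large absolute constant $K$, the minimum is therefore interior. Differentiating there gives $\mathbb E\,\Sigma x=n_0$.

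Since $|x|\le J/a$, (14) gives $\rho N'\ge n-Lw|x|-1=n(1-O(1/J))$. Hence

$$N'\ge\big(N+\gamma(N-n)\big)\big(1-O(1/J)\big)\ge N,$$

because $J(N-n)/N=t/\sqrt w\to\infty$. Moreover $f_{N'}(n)\le1$, and Lemma 4(c) gives $\beta n+H(\epsilon,\beta)\ge(1-o(1))\kappa(n/\epsilon)^{1/3}$. The theorem follows from (15) on letting $\gamma\to0$.

*The case $0<t_0<\infty$.* Here the number of unobserved individuals must also be controlled. Let $U_B$ be the sum of the sizes in the list for $B$, minus $\Sigma x_B$, and let $U=\sum_BU_B$. By (14), $0\le U_B=O(|x_B|)$.

Write $\epsilon=u/\sqrt n$, $\beta=b/\sqrt n$ and $U_0=(1+\gamma)t_0\sqrt n$. Over $(u,b)\in[1/K,K]^2$, minimize the continuous function

$$\begin{aligned}\Gamma&=\beta n_0+G-n_0\log\rho+U_0\log(t_0/u)-U_0\\&=G+\sqrt n\,\big(b+D(t_0,u)+O_K(\gamma)+o(1)\big).\end{aligned}$$

By Lemma 4(a), we can fix $K$ so that $(t_0,1)$ lies inside the square and $b+H(u,b)+D(t_0,u)>6$ on its boundary. At $(t_0,1)$, (13) gives $b+G/\sqrt n\le1+\pi^2/3<5$. For small $\gamma$ and large $n$, the lower bound in (13) therefore forces the minimum into the interior.

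Use the coordinates $\alpha=\beta-\log\rho$ and $\lambda=\log\epsilon$. Up to a constant, $\Gamma=\alpha n_0-\lambda U_0+G$. Each term of $Z_B$ is a maximum, over lists, of $e^{-\alpha\Sigma x_B+\lambda U_B}$ times an integer that does not depend on the parameters. The exponential moment bound justifies differentiating term by term.

The derivative in $\alpha$ gives $\mathbb E\,\Sigma x=n_0$. The one-sided derivatives in $\lambda$ give $\mathbb EU^-\le U_0\le\mathbb EU^+$. Here $U^-$ and $U^+$ result from always taking a maximizing list with the smallest and the largest $U_B$, respectively. Let each block choose between these two lists with an independent coin, biased so that $\mathbb EU=U_0$. Then $\operatorname{Var}U=O(\sqrt n)$, and we may include $U=U_0+o(\sqrt n)$ in the event used for (15).

On that event,

$$N'-n=U+\lfloor r_0/\rho\rfloor-r_0=\big((1+\gamma)t_0+\gamma u+o(1)\big)\sqrt n\ge N-n.$$

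By (4) and (15),

$$\frac{\log S(n,N)}{\sqrt n}\ge b+H(u,b)+D(t_0,u)-O_K(\gamma)-o(1)\ge F(t_0)-O_K(\gamma)-o(1).$$

Let $\gamma\to0$.

*The case $t_0=0$.* For each $\tau>0$, (1) gives $S(n,N)\ge S(n,n+\lceil\tau\sqrt n\rceil)$ for large $n$. Apply the previous case, and let $\tau\to0$ using the continuity of $F$. □

## 6. Examples

Theorems 3 and 4 describe how the one estimator $q_{\rm opt}$ fares as the sample takes up more and more of the population.

When the sample is a vanishing fraction of the population, or is drawn independently, the logarithm of the sequence attenuation is $(\kappa+o(1))n^{1/3}$. Guarding against small populations therefore costs nothing, to first order, when the population turns out to be large.

When half of the population has been seen, Theorem 1 shows that the benchmark can exceed the i.i.d. one by a factor $e^{0.03n}$. One might expect it to be much harder to approach. In fact the optimal exponent grows only by the factor $2^{1/3}\approx1.26$. More generally, as long as $(N-n)/\sqrt n\to\infty$, the effect of a finite population is to replace $n$ by $n/(1-n/N)$. This is the familiar finite-population correction for the variance of a sample mean.

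When $n^\alpha$ individuals remain unseen, with $1/2<\alpha<1$, the exponent is $(\kappa+o(1))n^{(2-\alpha)/3}$. So every power of $n$ between the lower bound $n^{1/3}$ and the upper bound $n^{1/2}$ of [13] is the true order for some population size.

When the whole population has been seen, $S(n,n)$ is the number of partitions of $n$. By Lemma 4(d), the Hardy–Ramanujan exponent $\pi\sqrt{2n/3}$ remains asymptotically optimal exactly when $N-n=o(\sqrt n)$. Leaving $\tau\sqrt n$ individuals unseen, for any fixed $\tau>0$, already lowers the constant.

We do not have closed forms for $\kappa$ or for $F(t)$ when $t>0$. We also leave open whether the leading constant can be attained for all $N$ by a polynomial-time estimator.
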